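# Optimal Stochastic Encoding of High-Dimensional Product Manifolds, and the Instability of the Symmetric Factorial Encoder of a Torus

Claude

*Autonomous unpublished manuscript*

**Abstract:** A stochastic vector quantiser encodes its input as $n$ independent firing events among $M$ neurons, and reconstructs it by averaging the corresponding reference vectors. Luttrell compared two symmetric encoders of this type on a torus, and concluded that small networks can organise themselves into a factorial code, with separate neurons for each circle. It is proved here that the symmetric factorial encoder is never even a local minimum of the reconstruction error. This holds for any number $k\ge2$ of circles, any number $m\ge3$ of neurons per circle, and any $n$.

The true minimum is then found for $k$ independent copies of any fixed bounded non-atomic source, in the limit $k\to\infty$, $M/k\to\infty$, $\log M=O(k)$. To within a factor $1+o(1)$, uniformly in $n$, it is given by a rate-distortion problem for a single factor at the rate $k^{-1}\log(M/k)$. For the torus this problem is solved in closed form. When also $\log M=o(k)$, the minimum error is asymptotic to $k^2/(k+n\log(M/k))$. For $n\ge k$ every factorial encoder is then worse by a factor at least of order $\log(M/k)$, and near-optimal reference vectors must be spread over many more than $\log(M/k)$ circles.

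## 1 Introduction

This paper asks what the best encoder of a product manifold is when no form is imposed on it in advance. The model is the 2-layer network of discretely firing neurons studied by Luttrell [1, 2]. Its attraction is the prospect that minimising a reconstruction error, with no other guidance, will reveal the independent factors from which the input was built.

The analytic evidence for this comes from the 2-torus. In [1] the error was calculated for a joint encoder, whose neurons form a lattice on the torus, and for a factorial encoder, whose neurons form one regular polygon for each circle. The factorial encoder was the better of the two when there were fewer than about 12 neurons and many firing events, and its advantage was expected to grow with the dimension. Such a comparison leaves open whether either encoder minimises the error, and what the minimum is.

The results obtained here are as follows.

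1. The factorial encoder built from equal regular polygons is unstable on every torus, for every number of firing events (theorem 1).
2. On a high-dimensional torus, a rotation and rescaling of any factorial encoder reduces the leading noise term in its error by a factor of asymptotically $\pi/4$ (theorem 2).
3. For a product of many copies of a bounded non-atomic source, the asymptotic minimum over all encoders is determined, for every $n$ and for all network sizes from superlinear to exponential (theorem 3).
4. On the torus this minimum is explicit. For superlinear but subexponential networks that remove a non-vanishing fraction of the error, it can be approached only by neurons that mix many circles (theorem 4).

### 1.1 Earlier Results

The closest existing results fall into the following groups.

1. For $n=1$ the network is an ordinary vector quantiser. With exponentially many neurons its optimum is given by Shannon's theorem [3], and the distortion-rate function of a circle is known [4]. Random quantisers for spherically symmetric sources are studied in [5].
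2. For $n\to\infty$ the problem becomes one of unbiased quantisation. Pagès and Wilbertz [6] find the asymptotic error in a fixed dimension as $M\to\infty$. For a high-dimensional ball, bounds up to constant factors appear in [7], and the scale $\log(M/k)$ is familiar from the approximation of balls by polytopes [8, 9]. Theorem 3 gives the exact leading term and its dependence on the source, for finite as well as large $n$.
3. Sparse regression codes [10] also add up vectors from a small dictionary. Their vectors are selected jointly, so they do not suffer the sampling noise that governs the present problem.
4. Pure and conjunctive neural codes for a torus are compared, for prescribed tuning curves, in [11]. For sparse autoencoders, a factorial allocation of neurons to feature manifolds is assumed in [12], and necessary conditions for optimality are derived in [13].

Several known ideas are used in the proofs: Maurey's sampling argument [14], the likelihood encoder [15], and the approximation of a ball by nets in coordinate blocks [9]. The intuition behind theorems 1 and 2, that a sparseness criterion prefers mixtures of sub-Gaussian sources to the sources themselves, is familiar from independent component analysis [16]. Standard properties of mutual information are taken from [17].

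### 1.2 Structure of this Paper

Section 2 defines the model. Section 3 treats factorial encoders of a torus. Section 4 gives the optimum for a general product manifold, and section 5 evaluates it for the torus. The various encoders are compared in section 6. The proofs of theorems 1 to 4 are in appendices A to D, respectively.

## 2 Basic Theoretical Framework

### 2.1 Objective Function

An encoder consists of reference vectors $c_1,\dots,c_M$ and an arbitrary posterior probability $\Pr(y|x)$. Given the input $x$, the firing events $Y_1,\dots,Y_n$ are drawn independently from $\Pr(y|x)$. The objective function is

$$D=E\Big\|x-\frac1n\sum_{l=1}^n c_{Y_l}\Big\|^2=\frac1nE\|x-c_Y\|^2+\frac{n-1}{n}E\|x-z\|^2, \tag{1}$$

where $Y$ is a single firing event and $z=E[c_Y|x]$. This is half of the quantity $D_1+D_2$ in [1]. Its infimum over all encoders is denoted $D^*$. With $R^2=E\|c_Y\|^2$, two further forms are

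$$D=E\|x-z\|^2+\frac1n\big(R^2-E\|z\|^2\big), \tag{2}$$

$$D=E\|x\|^2-2E\,x\cdot z+\frac{n-1}{n}E\|z\|^2+\frac{R^2}{n}. \tag{3}$$

By equation 2, $D^*$ is non-increasing in $n$. Also, $D\le E\|x\|^2$ implies $E\|z\|^2\le4E\|x\|^2$.

Put $s=E\|x\|^2$ and $\chi=E\,x\cdot z$, and define the *gain* $G=\chi^2/R^2$ (with $G=0$ if $R=0$). Inserting $E\|z\|^2\ge\chi^2/s$ into equation 3, and minimising over $\chi$ at fixed $G$, gives

$$D\ge\frac{s(s-G)}{s+(n-1)G}. \tag{4}$$

The right hand side is a decreasing function of $G$.

### 2.2 Factorial Encoding

The input is $x=(x_1,\dots,x_k)$, with independent and identically distributed factors satisfying $|x_i|\le1$. On the *$k$-torus* each $x_i$ is uniform on the unit circle in its own plane, which is identified with $\mathbb C$ when convenient.

An encoder is *factorial* if each reference vector lies in the space of a single factor. No restriction is placed on its posterior. Since $x\cdot c_y\le\|c_y\|$ for such vectors, every factorial encoder has $G\le1$.

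The *symmetric factorial codebook* for the torus has $M=mk$ reference vectors, forming a regular $m$-gon of radius $R$ about the origin of each plane. For $k=2$ this is the codebook used in [1].

## 3 Toroidal Manifold: Factorial Encoding

### 3.1 Symmetric Factorial Encoder

Here $D$ is regarded as a function of the codebook, with the posterior chosen optimally.

**Theorem 1.** *Let $k\ge2$, $m\ge3$, $n\ge1$ and $R>0$. The symmetric factorial codebook is not a local minimum of $D$ on the $k$-torus. If $\partial D/\partial R=0$, then there are arbitrarily small rotations of the codebook, mixing two of the planes, that strictly reduce $D$.*

The proof is in appendix A. After such a rotation, the two polygons see signals whose amplitudes fluctuate while their total energy stays fixed. The network can then send more of its firing events to the stronger signal. This does not help for every input, but it is shown to help on average.

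The improvement can be substantial. Take $k=2$, $M=8$, $\omega=e^{i\pi/4}$, and

$$c_y=\frac{R}{\sqrt2}\,(\omega^y,\omega^{3y}),\qquad y=0,\dots,7.$$

The first four vectors are orthogonal, and the last four are their negatives. For any choice of signs, $\sum_{y<4}\pm\omega^y$ is a sum of two numbers of modulus $\sqrt2$ whose arguments differ by an odd multiple of $\pi/4$. Hence $\sum_{y<4}\pm c_y/R$ has squared lengths $2+\sqrt2$ and $2-\sqrt2$ in the two planes, in some order. Its scalar product with a point of the torus is therefore at most $\sqrt{4+2\sqrt2}$.

With this value of $R$, the torus lies in the convex hull of the codebook. The posterior can then be chosen so that $z=x$, which gives $D=(2+2\sqrt2)/n\approx4.83/n$. The factorial encoder of [1] with eight neurons has $D\sim6/n$ for large $n$.

### 3.2 Arbitrary Factorial Encoder

In high dimension no symmetry need be assumed.

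**Theorem 2.** *There is a sequence $\epsilon_k\to0$ with the following property. For any $M$ and $n$, and any factorial encoder of the $k$-torus with $D\le k$, some rotated and rescaled copy of its codebook admits a posterior whose error $D'$ satisfies*

$$D'\le D-\Big(1-\frac\pi4-\epsilon_k\Big)\frac{R^2}{n}+\epsilon_kk. \tag{5}$$

The proof is in appendix B. A factorial encoder has $R\ge\chi\ge(k-D)/2$. So whenever $n=O(k)$ and $D/k$ is bounded away from 1, the improvement is of order $k$.

## 4 Product Manifold: Optimal Encoding

Let each factor be a copy of a random vector $X\in\mathbb R^d$ whose distribution is bounded and has no atoms. By translating and rescaling, it may be assumed that $EX=0$ and $|X|\le1$.

A *channel* is a square-integrable random vector $C\in\mathbb R^d$ that is jointly distributed with $X$. With $\bar C=E[C|X]$, define

$$d_n(C)=E|X-\bar C|^2+\frac1nE|C-\bar C|^2,\qquad \mathcal D_n(\rho)=\inf_{I(X;C)\le\rho}d_n(C). \tag{6}$$

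All logarithms are natural. The function $\mathcal D_1$ is Shannon's distortion-rate function, and equations 1 to 4 have exact analogues for $d_n$.

**Theorem 3.** *Fix the distribution of $X$, and put $L=\log(M/k)$. If $k\to\infty$, $L\to\infty$ and $L=O(k)$, then, uniformly in $n\ge1$,*

$$D^*=(1+o(1))\,k\,\mathcal D_n(L/k). \tag{7}$$

The proof is in appendix C. The ratio $M/k$ may diverge arbitrarily slowly, so a formula of Shannon's type governs networks that are barely larger than their input.

In such networks the distinction between $\log M$ and $\log(M/k)$ is essential. One firing event can carry $\log M$ nats. However, the decoder ignores the order of the events, so $N$ of them convey at most $N\log(e+eM/N)$ nats.

## 5 Toroidal Manifold: Optimal Encoding

Let $I_0$ and $I_1$ be the modified Bessel functions.

**Theorem 4.** *Let the input be the $k$-torus, with $k$ and $M$ as in theorem 3.*

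*(a) Define $\kappa>0$ and $h$ by $h=I_1(\kappa)/I_0(\kappa)$ and $\kappa h-\log I_0(\kappa)=L/k$. Then, uniformly in $n$,*

$$D^*=(1+o(1))\,k\,\frac{1-h^2}{1+(n-1)h^2}. \tag{8}$$

*In particular, if $L=o(k)$ then*

$$D^*=(1+o(1))\,\frac{k^2}{k+n\log(M/k)}. \tag{9}$$

*(b) Suppose that $L=o(k)$ and that $nL/k$ is bounded away from zero. Then any encoders with $D=(1+o(1))D^*$ satisfy, for every constant $B>0$,*

$$E\max_{|T|\le BL}\ \sum_{i\in T}|c_{Y,i}|^2=o\big(E\|c_Y\|^2\big), \tag{10}$$

*where $T$ runs over sets of circles, and $c_{y,i}$ is the component of $c_y$ in plane $i$.*

The proof is in appendix D. The condition on $n$ in part (b) says only that the optimal network removes a non-vanishing fraction of the error. Equation 10 excludes more than factorial codes. It also excludes codes that divide the circles into blocks of size $O(\log(M/k))$, and codes in which neurons confined to such blocks supply a fixed fraction of $E\|c_Y\|^2$.

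## 6 Optimal Versus Joint and Factorial Encoding

For any fixed source in theorem 3, $D^*$ is of order $k^2/(k+nL)$ (see equation 19). Equation 4 with $G\le1$ shows that every factorial encoder has an error at least of order $k^2/(k+n)$. For $n\ge k$ the ratio is therefore at least of order $\log(M/k)$, however strongly the individual factor is curved. For the torus it is at least $(\frac12-o(1))\log(M/k)$.

The joint lattice encoder can also be far from optimal. With three lattice points for each circle it uses $M=3^k$ neurons, and it has $D\sim3k/n$ for large $n$ [1]. At the same network size, equation 8 gives $\kappa\approx4.5$ and $h\approx0.88$, so that $D^*\approx0.29k/n$ for large $k$ and $n$.

The independence of the factors does appear in the encoder of appendix C. Apart from a truncation and a small correction, each firing probability there is a product of $k$ tuning functions, one for each factor. The factorisation thus occurs within each neuron, without dividing the neurons into groups.

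## 7 Conclusions

The comparison of two encoders in [1] is not contradicted by these results, but it cannot be read as a description of the optimum. The symmetric factorial encoder of a torus is always unstable. For many factors, and for network sizes from superlinear to exponential, the optimum is instead described by equation 7.

The exact optimum for $M=O(k)$, including that of the 2-torus, has not been found here, and theorem 1 does not cover irregular factorial codebooks. The results also leave room for factorial codes when the form of the posterior is restricted, as in the simulations of [2], or when the distribution of the factors changes with $k$.

## Appendix A: Instability of the Symmetric Factorial Encoder

If $\partial D/\partial R\ne0$ the codebook is not a local minimum, so $R$ is assumed to be stationary. Put $\alpha=\pi/m$ and $\gamma=\cos\alpha\ge\frac12$. Let $b_i$ be the angle between $x_i$ and the nearest vertex of its polygon, and put $a_i=\alpha-b_i$. The $a_i$ are independent and uniform on $[0,\alpha]$.

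### A.1 Mixing Two Circles

Let $\ell(x)$ be the least error that the codebook can achieve for the input $x$, and define

$$x^\tau=(\sqrt{1+\tau}\,x_1,\sqrt{1-\tau}\,x_2,x_3,\dots,x_k),\qquad F(\tau)=E\,\ell(x^\tau).$$

By symmetry $F$ is even. It suffices to prove that

$$F(\tau)<F(0)\quad\text{for all small }\tau\ne0. \tag{11}$$

To see this, let $U$ replace $(x_1,x_2)$ by $(x_1\cos\epsilon+x_2\sin\epsilon,\ x_2\cos\epsilon-x_1\sin\epsilon)$. Let $\Phi$ multiply each plane by an independent uniform phase, and put $V=\Phi U\Phi^{-1}$. Then $Vx$ is distributed as $x^\tau$, where $\tau=\sin2\epsilon\cos\psi$ and $\psi$ is an independent uniform angle.

By equation 11, the error of the codebook rotated by $V^{-1}$ is less than $F(0)$ on average over $\Phi$, and hence for some $\Phi$. This rotation is within $O(\epsilon)$ of the identity.

### A.2 One Firing Event

Let $n=1$ and $\tau>0$. Write $\sqrt{1\pm\tau}=\sigma\pm\delta$, so that $\sigma^2+\delta^2=1$ and $\sigma\ge1-\delta^2$. Define

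$$\Psi(\delta)=\max\{(1+\delta)\cos b_1,\ (1-\delta)\cos b_2,\ \cos b_3,\dots,\cos b_k\}.$$

Then $\ell(x^\tau)\le k+R^2-2R(\Psi(\delta)-\delta^2)$, with equality at $\tau=0$. Also $E\Psi(\delta)=E\Psi(-\delta)$.

By convexity, $\frac12(\Psi(\delta)+\Psi(-\delta))-\Psi(0)\ge0$. Consider the event that $b_1,b_2\le\alpha/2$, that all other $b_i\ge\alpha/2$, and that $|b_1^2-b_2^2|\le\delta$. On this event the same difference is at least

$$\tfrac\delta2(\cos b_1+\cos b_2)-\tfrac12|\cos b_1-\cos b_2|\ge\tfrac\delta4.$$

For $\sqrt\delta\le b_1\le\alpha/2$ the event allows $b_2$ an interval of length $\delta/(2b_1)$. Its probability is therefore at least a constant times $\delta\log(1/\delta)$. The resulting gain outweighs the $\delta^2$ term, which proves equation 11.

### A.3 Optimal Posterior for $n\ge2$

Let $P$ be the polygon of unit radius, and let $K$ be the convex hull of its $k$ copies. Put $r=(n-1)R/n$, and let $f(x)$ be the squared distance from $x$ to $rK$. Completing the square in equation 3 gives, for $\|x\|^2=k$,

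$$\ell(x)=\frac{n}{n-1}\Big(f(x)+\frac{r^2}{n-1}\Big)-\frac{k}{n-1}. \tag{12}$$

Let $x-u$ be the point of $rK$ nearest to $x$, and put $\mu=\max_{e\in K}u\cdot e$. This is a Lipschitz function of $x$, and it is positive exactly when $x\notin rK$. Since $u$ is the unique maximiser in

$$f(x)=\max_w\Big(2w\cdot x-\|w\|^2-2r\max_{e\in K}w\cdot e\Big),$$

it follows that $\partial f/\partial r=-2\mu$. The stationarity condition is thus

$$r=(n-1)E\mu. \tag{13}$$

Suppose that $\mu>0$. Then $x-u$ is a combination, with non-negative coefficients of total $r$, of the vertices $e$ of $K$ for which $u\cdot e=\mu$. Hence $u_i$ is the projection of $x_i$ onto $\mu P^\circ$, where $P^\circ$ is the polar polygon. The sides of $\mu P^\circ$ lie at distance $\mu$ from the origin and have half-length $\mu\tan\alpha$. Each circle is therefore in one of three states, according to how many of its neurons can fire.

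| State | Condition | $\nu_i$ | $g_i=\nu_i\cdot x_i$ | $q_i=\nu_i\cdot\nu_i$ |
|---|---|---|---|---|
| silent | $\cos b_i\le\mu$ | $0$ | $0$ | $0$ |
| single | $\cos b_i>\mu$ and $\sin b_i\le\mu\tan\alpha$ | nearest vertex of $P$ | $\cos b_i\in[\gamma,1]$ | $1$ |
| double | $\sin b_i>\mu\tan\alpha$ | nearest vertex of $P^\circ$ | $\gamma^{-1}\cos a_i\in[1,\gamma^{-1}]$ | $\gamma^{-2}$ |

A silent circle requires $\mu\ge\gamma$, and a double circle requires $\mu<\gamma$.

The total coefficient in plane $i$ is $A_i=g_i-\mu q_i$. As a function of $a_i$ and $\mu$ this is continuous, and it decreases strictly with $\mu$ until it reaches zero. The value of $\mu$ is determined by $\sum_iA_i=r$.

Moreover, $u_i=T_ix_i+\mu\nu_i$. In the three states, $T_i$ is respectively the identity, the projection orthogonal to $\nu_i$, and zero. With $Q=\sum_iq_i$, this gives

$$\mu=\frac{\sum_i\nu_i\cdot x_i-r}{Q},\qquad f(x)=\sum_i|T_ix_i|^2+\frac{(\sum_i\nu_i\cdot x_i-r)^2}{Q}. \tag{14}$$

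The $\nu_i$ and $T_i$ are locally constant in $\mathbb R^{2k}$ away from finitely many hyperplanes, which meet the torus in a null set. Since $\nabla f=2u$ is Lipschitz, dominated convergence allows the symmetric second difference in $\tau$ to be calculated from equation 14. The first sum in $f(x^\tau)$ is affine in $\tau$, and expansion of the second term yields

$$Ef(x^\tau)=Ef(x)-\frac{\tau^2}{4}EJ+o(\tau^2),\qquad J=\mu(g_1+g_2)-\frac{(g_1-g_2)^2}{Q}, \tag{15}$$

where $J=0$ when $\mu=0$. It remains to prove that $EJ>0$.

### A.4 Sign of the Second Variation

First, a lower bound on $r$ is needed. When $\mu>0$, taking the scalar product of $x_i=u_i+(x_i-u_i)$ with the nearest vertex of $P$ gives $\cos b_i\le\mu+A_i$. Hence $r\ge\cos b_1+\cos b_2-2\mu$. This also holds when $\mu=0$, because then $r\ge k$. Averaging, and using $E\mu\le r$ from equation 13, gives

$$r\ge\frac{2\sin\alpha}{3\alpha}\ge\frac{\sqrt3}{\pi}>\frac12. \tag{16}$$

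Define $J_i=0$ when $\mu=0$, and otherwise define

$$J_i=\begin{cases}\dfrac12\Big(\mu g_i-\dfrac{\sin^2a_i}{\gamma^2Q}\Big)&\text{if circle $i$ is double,}\\[2mm]-(\tfrac13-\mu)_+&\text{if it is not.}\end{cases}$$

Then $J\ge J_1+J_2$, as the following cases for circles 1 and 2 show.

1. *At least one is silent.* Here $\mu\ge\gamma\ge\frac12$, no circle is double, and every $A_i\le\frac12$. Equation 16 forces $Q\ge2$. Since $g_1,g_2\in[0,1]$, it follows that $J\ge(\mu-\frac12)(g_1+g_2)\ge0$.

2. *Both are single.* Here $g_1,g_2\in[\frac12,1]$ and $Q\ge2$, so $J\ge\mu-\frac18\ge J_1+J_2$.

3. *One is double and the other is single.* Let circle 1 be the double one, and put $H=g_1/2+g_2\ge1$. Then $J-J_1\ge\mu H-(g_1-g_2)^2/Q$. Also $0\le g_1-g_2\le H$, and
$$\frac{g_1-g_2}{Q}\le\frac{\gamma(1-\gamma^2)}{1+\gamma^2}\le\frac25\cdot\frac45<\frac13.$$
Thus $J-J_1\ge0$ when $\mu\ge\frac13$. When $\mu<\frac13$, the condition $\sin b_2\le\sqrt3\mu$ gives $g_2>\frac45$, so that
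$$\frac{(g_1-g_2)^2}{Q}\le\frac{(1-4\gamma/5)^2}{1+\gamma^2}\le\frac9{25}\cdot\frac45<\frac13.$$
Hence $J-J_1\ge\mu-\frac13=J_2$.

4. *Both are double.* For $0\le a\le\pi/3$ one has $(1-\cos a)^2\le\frac13\sin^2a$. Hence $(g_1-g_2)^2\le(\sin^2a_1+\sin^2a_2)/(3\gamma^2)$, and the inequality $J>J_1+J_2$ is strict.

The last case has positive probability. Indeed, a point of the torus lies in $rK$ exactly when $\sum_i\cos a_i\le r\gamma$. Since $E\mu>0$, a point with all $a_i=0$ lies outside $rK$. At that point $\mu<\gamma$, since otherwise every circle would be silent. So every circle is double in a neighbourhood of that point.

It is therefore enough to show that $EJ_1\ge0$. Fix the other angles and let $a=a_1$ increase from 0 to $\alpha$. Let $a_0$ be the first value at which either $\mu=0$ or circle 1 is not double. Write $\mu_0$ for the value of $\mu$ there, and put $b_0=\alpha-a_0$.

For $a<a_0$, equation 14 gives $d\mu/da=-\sin a/(\gamma Q)$ almost everywhere. Thus $J_1$ is the derivative of $\mu\sin a/(2\gamma)$, and

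$$\int_0^{a_0}J_1\,da=\frac{\mu_0\sin a_0}{2\gamma}. \tag{17}$$

If $\mu_0=0$, then $\mu$ remains zero for $a>a_0$, and there is no further contribution.

Suppose instead that $\mu_0>0$. For $a\ge a_0$, the value of $A_1$ at the fixed level $\mu_0$ is $(\cos(\alpha-a)-\mu_0)_+$, which is non-decreasing in $a$. Hence $\mu\ge\mu_0$ throughout this range, and circle 1 never becomes double again. Consequently

$$\int_{a_0}^\alpha J_1\,da\ge-b_0(\tfrac13-\mu_0)_+.$$

Only $0<\mu_0<\frac13$ remains to be considered. Then $a_0>0$, so $\sin b_0=\mu_0\tan\alpha$ by continuity, and $\cos^2b_0\ge\frac23$. Using $\sin b_0\ge b_0\cos b_0$, the right hand side of equation 17 is

$$\tfrac12\sin b_0\,(\cos b_0-\mu_0)\ge b_0\big(\tfrac13-\tfrac12\mu_0\big).$$

The sum of the two integrals is thus non-negative. Hence $EJ>0$, and equations 12 and 15 give equation 11. ∎

## Appendix B: Rotation of an Arbitrary Factorial Encoder

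A uniformly random rotation turns a point of the torus into a uniform point $\xi$ of the sphere of radius $\sqrt k$. It therefore suffices to achieve equation 5 for the input $\xi$, since some rotation then does at least as well as the average.

Write $\xi_i=\beta_ix_i$, where $x$ is uniform on the torus and independent of the amplitudes $\beta_i\ge0$. These satisfy $E\beta_i^2=1$ and $E\beta_i^4\le2$. The pair $(\beta_1^2,\beta_2^2)$ converges in distribution to two independent exponential variables. Hence $\bar\beta=E\beta_i\to\sqrt\pi/2$ and $\mathrm{Cov}(\beta_1,\beta_2)\to0$.

Assign each neuron to a plane that contains its reference vector, and let $p_i(x)$ be the total posterior of the neurons of plane $i$. Call the plane *heavy* if $p_i>k^{-1/2}$. Put $w_i=1$ for heavy planes and $w_i=\beta_i/\bar\beta$ for the others.

Given $x$, the sum $S=\sum_ip_iw_i$ has mean 1 and variance at most

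$$\eta^3:=\bar\beta^{-2}\big(k^{-1/2}+|\mathrm{Cov}(\beta_1,\beta_2)|\big)\to0.$$

Thus $|S-1|\le\eta$ with conditional probability at least $1-\eta$.

Use the reference vectors $\bar\beta c_y$. When $|S-1|\le\eta$, give a neuron of plane $i$ the posterior $w_i\Pr(y|x)/S$. Otherwise retain $\Pr(y|x)$. Since $E[w_i|x]=1$, the new second moment satisfies

$$R'^2\le\bar\beta^2\Big(\frac1{1-\eta}+\eta\Big)R^2=\Big(\frac\pi4+o(1)\Big)R^2.$$

Put $\zeta_i=\bar\beta w_iz_i$. The new mean $z'$ equals $\zeta/S$ in the first case and $\bar\beta z$ in the second. The fourth moment bound and the Cauchy–Schwarz inequality give $E\|z'-\zeta\|^2=O(\sqrt\eta)E\|z\|^2=o(k)$. So $z'$ may be replaced by $\zeta$ in equation 3, at a cost of $o(k)$.

Now average over the amplitudes. A plane that is not heavy contributes exactly as before to the two middle terms of equation 3, because $E\beta_i^2=1$. For a heavy plane both terms are multiplied by $\bar\beta^2\le1$, which increases their sum by at most $2|z_i|$. There are at most $\sqrt k$ heavy planes, so the total increase is at most $2k^{1/4}E\|z\|=o(k)$.

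All of these estimates are uniform in $M$, $n$ and the encoder, which proves equation 5. ∎

## Appendix C: Optimal Encoding of a Product Manifold

Put $v=E|X|^2\in(0,1]$. All rates below lie in a fixed bounded interval $(0,\rho_{\max}]$, and the implied constants depend only on $X$ and $\rho_{\max}$. The Donsker–Varadhan inequality will be used in the form

$$I(X;C)\ge E\Big[\lambda X\cdot C-\log E_{X'}e^{\lambda X'\cdot C}\Big], \tag{18}$$

where $X'$ is an independent copy of $X$.

### C.1 Properties of $\mathcal D_n$

To *thin* a channel by a factor $t\in(0,1]$, output $C/t$ with probability $t$ and output 0 otherwise, with the choice made independently. This preserves $\bar C$, divides $E|C|^2$ by $t$, and multiplies the mutual information by at most $t$.

Since $C=0$ is allowed, only channels with $d_n\le v$ need be considered. These have $E|\bar C|^2\le4$ and $E|C|^2\le nd_n+4$.

The following estimates hold uniformly in $n$:

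$$\mathcal D_n(\rho)\asymp\frac1{1+n\rho},\qquad v-2n\rho\le\mathcal D_n(\rho)\le v, \tag{19}$$

$$\mathcal D_n(t\rho)\le\big(1+O(t^{-1}-1)\big)\mathcal D_n(\rho). \tag{20}$$

For the upper bound in equation 19, the unit ball lies in the convex hull of the $2d$ coordinate vectors of length $\sqrt d$. So there is a channel with $\bar C=X$, $E|C|^2=d$ and $I(X;C)\le\log2d$. Thinning it gives $\mathcal D_n(\rho)=O(1/(n\rho))$.

For the lower bounds, Hoeffding's lemma gives $Ee^{w\cdot X}\le e^{|w|^2/2}$. Equation 18 then gives $(E\,X\cdot C)^2\le2\rho E|C|^2$, and hence

$$d_n\ge v-2E\,X\cdot C+E|C|^2/n\ge v-2n\rho.$$

If $d_n\le v/2$ then $E\,X\cdot C\ge v/4$, so $nd_n+4\ge v^2/(32\rho)$. This proves the first lower bound for $\rho\le v^2/256$.

For larger $\rho$, use $d_n\ge\mathcal D_1(\rho_{\max})/n$. The numerator is positive, because mutual information is lower semicontinuous and $I(X;X)=\infty$ for a non-atomic distribution.

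Finally, thinning increases $d_n$ by $(t^{-1}-1)E|C|^2/n$, and $E|C|^2/n\le d_n+4/n=O(d_n)$. This proves equation 20.

From now on $\rho=L/k$, and $\epsilon\in(0,\frac13)$ is fixed. Terms written as $o(\cdot)$ may depend on $\epsilon$, but are uniform in $n$. Equation 19 implies that

$$\frac{\epsilon}{n\rho}=O(\sqrt\epsilon)\,\mathcal D_n(\rho)\qquad\text{whenever }n\rho\ge\sqrt\epsilon. \tag{21}$$

### C.2 Lower Bound

Take any encoder with $D\le kv$. Draw $N$ firing events and form $W=\sum_{l\le N}c_{Y_l}$. This vector takes at most $\binom{M+N-1}{N}$ values. Since the factors are independent,

$$\sum_iI(x_i;W_i)\le I(x;W)\le NL_N,\qquad L_N=\log(e+eM/N). \tag{22}$$

Choose $i$ uniformly at random, and thin the channel from $X=x_i$ to $W_i/N$ by the factor $1/N$. The resulting channel has

$$I(X;C)\le\frac{L_N}{k},\qquad \bar C=E[z_i|X],\qquad kE|C|^2=R^2+(N-1)E\|z\|^2.$$

Equation 3 and Jensen's inequality now give, for every $N\ge1$,

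$$D^*\ge k\,\mathcal D_n(L_N/k)-\frac{4k(N-1)}{n}. \tag{23}$$

Choose $N=\lceil\epsilon/\rho\rceil$. Then $M/N\le Le^L/\epsilon$, so $L_N\le(1+o(1))L$. If $n\rho\ge\sqrt\epsilon$, equations 20, 21 and 23 yield

$$D^*\ge\big(1-O(\sqrt\epsilon)-o(1)\big)\,k\,\mathcal D_n(\rho). \tag{24}$$

If $n\rho<\sqrt\epsilon$, apply this result to $n'=\lceil\sqrt\epsilon/\rho\rceil\ge n$. By equation 19, both $\mathcal D_n(\rho)$ and $\mathcal D_{n'}(\rho)$ are within $4\sqrt\epsilon$ of $v$. Since $D^*$ is non-increasing in $n$, equation 24 holds in this case also.

### C.3 Upper Bound

If $n\rho<\sqrt\epsilon$, zero reference vectors give $D=kv\le(1+O(\sqrt\epsilon))k\mathcal D_n(\rho)$. Assume therefore that $n\rho\ge\sqrt\epsilon$. By equations 19 and 20 there is a channel with

$$I(X;C)\le(1-\epsilon)\rho,\qquad d_n(C)\le\min\{v,(1+O(\epsilon))\mathcal D_n(\rho)\},\qquad E|C|^2=O(1/\rho).$$

A random codebook will reproduce the mean of this channel approximately. Further neurons will then correct the mean exactly, which is necessary when $n$ is large.

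**Random codebook.** Partition the unit ball into finitely many cells of diameter at most $\epsilon$. Let $p_0$ be the least positive probability of a cell, and let $[x_i]$ be the cell containing $x_i$. Define

$$\hat x_i=E\big[X\,\big|\,X\in[x_i]\big],\qquad \zeta_i=E\big[C\,\big|\,X\in[x_i]\big],\qquad \Lambda(x,c)=\prod_{i=1}^k\frac{\Pr(X\in[x_i]\mid C=c_i)}{\Pr(X\in[x_i])}.$$

Then $|x_i-\hat x_i|\le\epsilon$ and $|\zeta_i|^2\le4/p_0$.

Let $c$ be independent of $x$, with independent components distributed as $C$. Weighting the joint law by $\Lambda$ gives a *tilted* law with the same two marginals. Under it, given $x$, the components $c_i$ are independent, with means $\zeta_i$ and second moments at most $E|C|^2/p_0$.

Under the tilted law, $\log\Lambda$ is a sum of $k$ independent terms, with total mean $kI([X];C)\le(1-\epsilon)L$. Each factor of $\Lambda$ is at most $1/p_0$. On $[0,1/p_0]$ one has $t\log^2t\le K_\epsilon(t\log t-t+1)$ for some constant $K_\epsilon$, so the variance of $\log\Lambda$ is at most $K_\epsilon L$. By Chebyshev's inequality, the event

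$$\mathcal B=\{\Lambda>e^{(1-\epsilon/2)L}\}$$

has tilted probability $o(1)$.

Draw $M_0=\lfloor M/2\rfloor$ independent copies $c_y$ of $c$. Put $w_y=0$ if $(x,c_y)\in\mathcal B$, and $w_y=\Lambda(x,c_y)$ otherwise. Define

$$S=\frac1{M_0}\sum_yw_y,\qquad \tilde z=\frac1{M_0}\sum_yw_yc_y.$$

Expectations now include the random codebook. Clearly $E[S|x]\le1$. Since $M_0\ge ke^L/3$, the bound on $w_y$ gives

$$\mathrm{Var}(S|x)=o(1),\qquad E\big\|\tilde z-E[\tilde z|x]\big\|^2\le3e^{-\epsilon L/2}E|C|^2=o(k).$$

The bias caused by the truncation is

$$\zeta-E[\tilde z|x]=\zeta\,{\Pr}_{\rm tilt}(\mathcal B|x)+E_{\rm tilt}[(c-\zeta)1_{\mathcal B}|x].$$

The first term has mean square $o(k)$. For the second, conditional independence shows that the projection of $c-\zeta$ onto any unit vector has conditional variance at most $E|C|^2/p_0$. By the Cauchy–Schwarz inequality, the squared norm of the second term is therefore at most $E|C|^2/p_0$, which is $o(k)$ because $L\to\infty$.

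Consequently the event

$$\mathcal G=\{S\le1+\epsilon,\ \ \|\tilde z-\zeta\|\le\epsilon\sqrt k\}$$

has probability $1-o(1)$.

**Correcting neurons.** Divide the $dk$ coordinates into $\lceil dk/j\rceil$ groups of size at most $j=\lfloor L/2\rfloor$. In each group choose a $\frac12$-net of the unit sphere with at most $5^j$ points. Its convex hull contains the ball of radius $\frac12$ in that group.

The union $V$ of these nets has at most $dk\,5^{L/2}=o(M)$ points. By the Cauchy–Schwarz inequality, the convex hull of $\Gamma V$ contains the unit ball of $\mathbb R^{dk}$, where $\Gamma^2=4\lceil dk/j\rceil=O(1/\rho)$.

**The encoder.** The posterior is chosen so that the mean reconstruction is exactly

$$z_i=\zeta_i+x_i-\hat x_i.$$

On $\mathcal G$, give the reference vector $(1+3\epsilon)c_y$ the probability $w_y/(M_0(1+3\epsilon))$. These probabilities total at most $1-\epsilon$, and they contribute $\tilde z$ to the mean. The remainder $z-\tilde z$ has norm at most $2\epsilon\sqrt k$, so it can be supplied by a total probability $\epsilon$ on the reference vectors $2\Gamma\sqrt k\,V$. Any probability left over goes to a zero reference vector.

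Outside $\mathcal G$, express $z$ as a convex combination of the reference vectors $(1+2/\sqrt{p_0})\Gamma\sqrt k\,V$.

For large $k$, fewer than $M$ neurons have been used. The second moment satisfies

$$R^2\le(1+3\epsilon)kE|C|^2+4\epsilon\Gamma^2k+o(\Gamma^2k)\le kE|C|^2+O(\epsilon k/\rho).$$

Also $x_i-z_i=E[X-\bar C\mid X\in[x_i]]$, so $E\|x-z\|^2\le kE|X-\bar C|^2$. Finally, $E\,x_i\cdot z_i=E\,X\cdot\bar C+O(\epsilon)$, because $|x_i-\hat x_i|\le\epsilon$ and $E|\bar C|^2\le4$.

Substitution into equation 1, followed by equation 21, gives

$$D\le k\,d_n(C)+O\Big(\frac{\epsilon k}{n\rho}\Big)\le\big(1+O(\sqrt\epsilon)\big)\,k\,\mathcal D_n(\rho).$$

This holds on average, and hence for some codebook. Combining it with equation 24, and letting first $k\to\infty$ and then $\epsilon\to0$, proves theorem 3. ∎

## Appendix D: Optimal Encoding of a Torus

For $X$ uniform on the unit circle, $Ee^{w\cdot X}=I_0(|w|)$. The classical product formula is $I_0(\sqrt t)=\prod_l(1+t/j_l^2)$, where the $j_l$ are the positive zeros of the Bessel function $J_0$ [18]. It shows that $\log I_0(\sqrt t)$ is strictly concave. Its slope at $t=0$ is $\frac14$, so

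$$\Delta(t)=t/4-\log I_0(\sqrt t)$$

is convex and strictly increasing, with $\Delta(0)=0$. In particular, $\Delta$ is superadditive.

### D.1 Minimum Error

The quantity $\kappa h-\log I_0(\kappa)$ is the relative entropy of the von Mises distribution with respect to the uniform one. It increases continuously from 0 to $\infty$, so $\kappa$ is well defined.

Take any non-zero channel with $I(X;C)\le\rho=L/k$. Equation 18 with $\lambda=\kappa/\sqrt{E|C|^2}$, followed by Jensen's inequality, gives

$$\rho\ge\kappa\,\frac{E\,X\cdot C}{\sqrt{E|C|^2}}-\log I_0(\kappa).$$

The same holds for $-C$, so the gain is at most $h^2$. Equation 4 with $s=1$ then gives

$$d_n(C)\ge\frac{1-h^2}{1+(n-1)h^2}.$$

Equality is attained as follows. Let $C$ have constant length $nh/(1+(n-1)h^2)$, and let its angle $\phi$ relative to $X$ have density proportional to $e^{\kappa\cos\phi}$. Then $I(X;C)=\rho$ and $\bar C=h|C|X$, and substitution into equation 3 gives the stated value.

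Theorem 3 now gives equation 8. As $\rho\to0$, both $h^2$ and $\rho$ are asymptotic to $\kappa^2/4$, which gives equation 9.

### D.2 Spreading of the Reference Vectors

Under the assumptions of part (b), equation 9 gives $k/D-1=(1+o(1))nL/k$. Equation 4 gives $k/D-1\le nG/(k-G)$. Hence $G\ge(1-o(1))L$. Moreover, $E\|z\|^2\le4k$, and $\chi\ge(k-D)/2$ is at least a constant times $k$.

Form $W$ as in appendix C.2, now with $N=\lceil k/L^2\rceil$, so that $L_N\le(1+o(1))L$. Apply equation 18 to the pair $(x,W)$ with $\lambda=2L/\chi$. Using equation 22 and $E\|W\|^2\le NR^2+4N^2k$ gives

$$0\le\frac1N\sum_iE\,\Delta(\lambda^2|W_i|^2)\le L_N-2L+\frac{L^2}{G}+\frac{4NkL^2}{\chi^2}. \tag{25}$$

The last term is $O(1+L^2/k)=o(L)$. The right hand side is therefore $o(L)$. Since it is non-negative, $G=(1+o(1))L$, and hence $R^2\sim\chi^2/L$.

It remains to pass from $W$ to a single firing event. Given $x$, let $W'$ be an independent copy of $W$. Then $W_i-W_i'=\sum_l\xi_l$, where the $\xi_l=c_{Y_l,i}-c_{Y_l',i}$ are conditionally independent and symmetric. The function $w\mapsto\Delta(\lambda^2|w|^2)$ is even and convex, so

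$$\begin{aligned}E\,\Delta(\lambda^2|W_i|^2)&\ge E\,\Delta\Big(\tfrac{\lambda^2}{4}\Big|\sum_l\xi_l\Big|^2\Big)\ge E\,\Delta\Big(\tfrac{\lambda^2}{4}\sum_l|\xi_l|^2\Big)\\&\ge N\,E\,\Delta\big(\tfrac{\lambda^2}{4}|\xi_1|^2\big)\ge N\,E\,\Delta\big(\tfrac{\lambda^2}{4}|c_{Y,i}-z_i|^2\big).\end{aligned}$$

The second inequality is Jensen's inequality over independent signs of the $\xi_l$. The third is superadditivity, and the fourth is Jensen's inequality over $Y_1'$.

Let $T$ index the $j=\lceil BL\rceil$ largest components of $c_Y$, and put $H=E\sum_{i\in T}|c_{Y,i}-z_i|^2$. Equation 25 and a further use of Jensen's inequality give

$$j\,\Delta\big(\lambda^2H/(4j)\big)=o(L).$$

Thus $H=o(L/\lambda^2)=o(R^2)$. Since $L=o(k)$, also $E\|z\|^2\le4k=o(R^2)$. The triangle inequality now gives equation 10. ∎
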